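# Weight Decay Makes Loss Spikes Inevitable in Batch-Normalized Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loss spikes often interrupt training after a model has fitted its data. Existing theory for normalized models describes the onset of such instabilities, but not whether they must become large or whether a small learning rate avoids them. We study these questions for full-batch gradient descent on the logistic loss, with weight decay on the weights and none on the batch normalization scale. Our setting covers linear models on arbitrary separable data, and analytic deep networks whose tangent kernel stays nondegenerate. Learning rates are drawn from an arbitrarily short interval. For every positive weight decay, we prove that almost surely either perfect training accuracy fails infinitely often, or single steps multiply the loss by unbounded factors and single steps rotate the weights by angles approaching $90^\circ$. For linear models whose separating cone is narrower than a right angle, the first alternative always holds, so the loss never converges to zero. From a confident fit with loss $\varepsilon$, it rises to $\Omega(\log(1/\varepsilon))$ with high probability. For constant learning rates, we prove the same dichotomy in dimension two, and a spike of polynomial size in overparameterized linear models of any dimension.

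**Keywords:** Loss Spikes, Batch Normalization, Weight Decay, Non-convergence

## 1 Introduction

Large training runs are regularly interrupted by sharp increases of the loss, some of which force a restart (Chowdhery et al. 2023). These events often arrive late, when the loss is already low. A learning rate that was too large from the start does not explain this timing.

Gao et al. (2026) proposed normalization as the source of the delay. In a batch-normalized linear model, the trainable scale grows and raises the effective learning rate until the weight direction becomes unstable. The weight norm then grows and restores stability. For whitened least squares, they prove that the directional error stays below $45^\circ$ during this episode. For logistic regression, they obtain a finite-horizon statement about directions under restrictive conditions.

This raises a basic question: *can the feedback from the weight norm keep a classifier stable indefinitely?* It matters most under weight decay, which keeps raising the effective learning rate. The usual prediction is a balance in which each step rotates the weights by about $\sqrt{2\eta\lambda}$, where $\eta$ is the learning rate and $\lambda$ the weight decay (Wan et al. 2021; Kosson et al. 2024). Small $\eta\lambda$ would then make the instability harmless.

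We show that the growing scale destroys this balance. Our main contributions are as follows:

- **Large spikes are unavoidable.** A nondegenerate run that keeps perfect accuracy has unbounded one-step loss ratios. Its rotations tend to $0$ at most steps and approach $90^\circ$ at rare ones, however small $\eta\lambda$ is (Theorem 1).
- **Logistic regression does not converge.** On a broad class of separable datasets, every period of perfect accuracy ends (Corollary 2). The guaranteed height of the spike grows as the starting loss falls (Theorem 3).
- **The mechanism is deterministic.** The results above use an arbitrarily small random variation of the learning rate to rule out exact coincidences. We remove it in dimension two (Theorem 4), and for a single spike in any dimension (Theorem 5).

## 2 Related Work

**Theoretical Studies on Normalization.** Without weight decay, the growth of the weight norm tunes the learning rate and gives convergence guarantees for large steps (Arora et al. 2019; Cai et al. 2019). Cao et al. (2023) prove that batch-normalized logistic regression with small steps converges to a uniform-margin classifier. We use their model, as do Gao et al. (2026), from whom we take the idea that the growing scale drives late instability.

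**Normalization with Weight Decay.** Weight decay increases the effective learning rate (van Laarhoven 2017), and Li and Arora (2020) use this to prove non-convergence in a simplified scale-invariant problem. Closest to our work, Lobacheva et al. (2021) observe repeated destabilization in experiments. Under two-sided gradient bounds, they guarantee rotations of order $\sqrt{\eta\lambda}$. Li et al. (2026) derive a weight-norm threshold for local instability. These results do not force a large spike when $\eta\lambda$ is small.

**Edge of Stability and Slingshots.** Gradient descent can oscillate at its stability threshold while making progress (Cohen et al. 2021), also in normalized networks near a manifold of minimizers (Lyu et al. 2022). Wu et al. (2023) show that unnormalized logistic regression converges for every step size, whereas the exponential loss can diverge catastrophically. In our setting, training pushes the logistic loss into its exponential tail and makes the effective step large, which produces a similar overshoot. The resulting events resemble the slingshots of Adam (Thilak et al. 2022), which Liu et al. (2026) attribute to finite precision. Ours occur for gradient descent in exact arithmetic.

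## 3 Problem Setup

**Dataset.** The samples are $(x_i,y_i)$, $i\in[n]$, with $y_i\in\{\pm1\}$. On $\mathbb R^n$ we use $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$ and its norm $\|\cdot\|_n$. Inequalities between vectors are entrywise.

**Model and Risk.** Let $F(x;w)$ be positively homogeneous in $w\in\mathbb R^d$. We apply batch normalization with scale $\alpha$ to its output:
$$f(w)=\big(y_iF(x_i;w)\big)_{i\le n},\qquad u(w)=\frac{f(w)}{\|f(w)\|_n},\qquad \mathcal R(w,\alpha)=\frac1n\sum_i\ell\big(\alpha u_i(w)\big),$$
where $\ell(x)=\log(1+e^{-x})$. The model *fits* the data if $\alpha u(w)>0$. Its margin is $m(w)=\min_i u_i(w)$.

The *linear model* is $F(x;w)=\langle x,w\rangle$. There we restrict $w$ to the span of the samples, so $d$ is their rank. Another example is a deep network with analytic activations, batch normalization without affine parameters in each hidden layer, and a linear last layer.

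Let $V\subseteq\mathbb R^n$ be the span of the values of $f$.

**Assumption 1 (Separability).** *We have $\dim V\ge2$. Either the model is linear and the data are linearly separable, or $V$ contains the all-ones vector $\mathbf 1$.*

**Definition 1 (Regular run).** *A unit vector $\theta$ is regular if $f$ is real analytic and nonzero near $\theta$, and $Df(\theta)$ maps onto $V$. A run is regular if the directions of all points of the segments $[w_t,w_{t+1}]$ lie in one compact set of regular vectors.*

Every run of the linear model is regular. For an overparameterized network with $V=\mathbb R^n$, the rank condition says that the tangent kernel $DfDf^T$ is invertible.

**Gradient Descent.** With $\mathcal R_t=\mathcal R(w_t,\alpha_t)$ and any $\eta_\alpha>0$, the updates are
$$w_{t+1}=(1-\eta_t\lambda)w_t-\eta_t\nabla_w\mathcal R_t,\qquad \alpha_{t+1}=\alpha_t-\eta_\alpha\,\partial_\alpha\mathcal R_t. \tag{1}$$
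As is common in practice, the scale is not decayed. We write $\varphi_t=\angle(w_t,w_{t+1})$.

**Assumption 2 (Generic learning rates).** *We have $\lambda>0$, and the $\eta_t$ are i.i.d. with a bounded density on an interval $[\eta_-,\eta_+]\subset(0,1/\lambda)$.*

The interval may be arbitrarily short and arbitrarily close to zero. The gradients are exact.

## 4 Main Results

### 4.1 General Normalized Classifiers

**Theorem 1 (Inevitability of Spikes).** *Suppose Assumptions 1 and 2 hold and $\nabla_w\mathcal R_0\ne0$. Almost surely, if the run is regular, one of the following holds.*

1. ***Recurrent misclassification.*** *The model fails to fit the data at infinitely many times.*
2. ***Unbounded spikes.*** *The model fits the data at all large times, and*
$$\limsup_{t\to\infty}\frac{\mathcal R_{t+1}}{\mathcal R_t}=\infty,\qquad \limsup_{t\to\infty}\frac{\|w_{t+1}\|}{\|w_t\|}=\infty,\qquad \limsup_{t\to\infty}\varphi_t=\frac\pi2. \tag{2}$$
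*Moreover, for every $\varepsilon>0$, the set $\{t:\varphi_t\ge\varepsilon\}$ has density zero.*

Since $\nabla_w\mathcal R\perp w$, no step can rotate the weights by more than $\pi/2$. The second alternative therefore attains the largest possible angle. It also excludes any positive equilibrium rotation. A fitting model has loss below $\log2$, so the spikes in (2) start from losses tending to zero.

### 4.2 Logistic Regression

**Definition 2 (Narrow data).** *Separable data of rank at least two are narrow if the cone $\{w: y_i\langle x_i,w\rangle\ge0\ \forall i\}$ contains no two orthogonal nonzero vectors.*

The following separable datasets are narrow.

- Planar data with $y_iy_j\langle x_i,x_j\rangle<0$ for some pair. These two samples already cut out an acute wedge.
- Whitened data in general position with $n\ge2d-1$. Orthogonal vectors in the cone would have margin vectors with disjoint supports, so one would be orthogonal to $d$ samples.
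- Almost surely, all sufficiently large i.i.d. samples from a distribution of full support, labeled by a hyperplane through the origin. The cones decrease to a single ray.

**Corollary 2 (Non-convergence).** *Consider the linear model on narrow data, under Assumption 2 and with $\nabla_w\mathcal R_0\ne0$. Almost surely the model fails to fit at infinitely many times. In particular, $\limsup_t\mathcal R_t\ge(\log2)/n$.*

*Proof.* In the second alternative of Theorem 1, the sign of $\alpha_t$ is eventually constant (Appendix B). Consecutive directions would then accumulate, up to a common sign, at an orthogonal pair in the cone. ∎

**Theorem 3 (Height of the Spike).** *In the setting of Corollary 2, there is $c>0$, depending only on the data, with the following property. For all $m_0,\varepsilon>0$ there is $A$ such that, if $m(w_0)\ge m_0$ and $\alpha_0\ge A$, then*
$$\mathcal R_0\le e^{-m_0\alpha_0}\qquad\text{and}\qquad \mathbb P\Big(\sup_t\mathcal R_t\ge c\,\alpha_0\Big)\ge1-\varepsilon .$$

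Since also $\mathcal R_0\ge e^{-\alpha_0}/(2n)$, the spike has height $\Omega(\log(1/\mathcal R_0))$.

### 4.3 Constant Learning Rates

We now let $\eta_t\equiv\eta$ with $\delta:=\eta\lambda<1$, and put $\xi=\eta/(1-\delta)$.

**Theorem 4 (Dimension Two).** *Consider the linear model on separable data with $d=2$, and any $\delta\in(0,1)$. For Lebesgue-almost every $(w_0,\alpha_0)$, either the model fails to fit infinitely often, or (2) holds. On narrow data the first alternative holds.*

Thus two samples with opposite labels at an acute angle are enough to prevent convergence.

The next result concerns the overparameterized setting of Gao et al. (2026). Given $c_1>0$, call a state *calm* if
$$\alpha>0,\qquad \mathcal R\le\ell(4)/n,\qquad \Lambda:=\xi\alpha^2\mathcal R/\|w\|^2\le c_1 .$$

**Theorem 5 (Shape of a Spike).** *Consider the linear model with $n\ge2$ linearly independent samples. There are $c_1,\delta_0,c,C>0$, depending only on the data, such that the following hold.*

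1. ***No weight decay.*** *If $\lambda=0$, the loss decreases monotonically to zero from every calm state. This remains true for arbitrary $\eta_t\in(0,\eta]$.*
2. ***Positive weight decay.*** *Let $0<\delta\le\delta_0$. For all sufficiently large $\alpha_0$ and almost every $w_0$ giving a calm state, there is a time $t$ such that the model fits on $[0,t]$ and*
$$\mathcal R_t\le C\alpha_te^{-\alpha_t},\qquad \max_{1\le j\le3}\mathcal R_{t+j}\ge e^{-(1-c)\alpha_t}.$$

Within three steps the run loses a fixed fraction of $\log(1/\mathcal R_t)$. This fraction does not shrink with $\eta\lambda$.

## 5 Proof Overview

### 5.1 Dynamics of Direction and Norm

Put $\theta_t=w_t/\|w_t\|$, $k_t=\|w_t\|^{-2}$ and $g_t=\nabla_w\mathcal R(\theta_t,\alpha_t)$. Also put $s_t=k_t\|g_t\|$, $e_t=-g_t/\|g_t\|$ and $\xi_t=\eta_t/(1-\eta_t\lambda)$. Write $\Gamma_{\theta,e}(\varphi)=\theta\cos\varphi+e\sin\varphi$. By scale invariance, (1) becomes
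$$\theta_{t+1}=\Gamma_{\theta_t,e_t}(\varphi_t),\qquad \tan\varphi_t=\xi_ts_t,\qquad k_{t+1}=\frac{k_t}{(1-\eta_t\lambda)^2(1+\xi_t^2s_t^2)}. \tag{3}$$
The last two limits in (2) are therefore equivalent to $\limsup s_t=\infty$.

Let $\gamma\in(0,1]$ be the maximum of $\min_iv_i$ over the unit ball of $V$. Every maximizer has norm one, so by strict convexity of the ball there is exactly one, denoted $z$. Let $u^*_\alpha$ be the unique minimizer of $\sum_i\ell(\alpha v_i)$ over the same ball. If $\mathbf1\in V$, then $\gamma=1$ and $u^*_\alpha=z=\mathbf1$ by Jensen's inequality.

Fix a compact set $K$ of regular vectors. For the linear model, $K$ is the whole sphere. Constants $c,C>0$ may change from line to line. Let $\psi=-\ell'$ and $\kappa=\|g\|/(\alpha\mathcal R)$, so that $s=k\alpha\mathcal R\kappa$.

**Lemma 6 (Loss and Gradient).** *Let $\theta\in K$, $\alpha>0$, $u=u(\theta)>0$ and $m=m(\theta)$. Then:*

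1. $e^{-\alpha m}/(2n)\le\mathcal R\le e^{-\alpha m}$.
2. $c\|u-u_\alpha^*\|_n\le\kappa\le C_0$ *and* $\kappa\|u-z\|_n\ge c(\gamma-m-n/\alpha)$.
3. *The update increases $\alpha$ by at least $\eta_\alpha\psi(\sqrt n\,\alpha)/n$ and at most $\eta_\alpha\min(1,1/\alpha)$.*

By part 3, a run that fits forever with positive scale has $\alpha_t\uparrow\infty$ and $\alpha_t=O(\sqrt t)$.

Consider fitting states in $K$ with $\alpha\to\infty$, $m\to m_\infty$ and $(\log k)/\alpha\to\nu_0\in[-\infty,\infty]$. Put $\nu=\min(\nu_0,\gamma)$. Part 1 gives $\log(s/\kappa)=\log k-\alpha m+O(\log\alpha)$. By part 2, $\kappa$ is bounded above, and also below if $m_\infty<\gamma$. Hence
$$s\text{ bounded}\ \Longrightarrow\ m_\infty\ge\nu,\qquad\qquad s\ge1/\alpha\ \Longrightarrow\ m_\infty\le\nu. \tag{4}$$
At large scale, a step of moderate size thus requires an exact match between the margin and the weight norm.

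### 5.2 Moderate Steps Cannot Persist

Let $\mathcal N$ be the set of pairs $(\theta,e)$ with $\theta\in K$ and $e$ a unit vector in $\operatorname{span}\{\nabla u_i(\theta)\}$. It is compact because $Du$ has constant rank. When $g_t=0$, we choose $e_t$ measurably in this span.

**Lemma 7 (Landing Point).** *Under Assumption 2 there are $q,C$ such that, for all $(\theta,e)\in\mathcal N$, $s>0$ and $v\in\mathbb R^n$, with $\varphi=\arctan(\xi_0s)$,*
$$\mathbb E\Big[\mathbb 1\{\Gamma_{\theta,e}([0,\varphi])\subseteq K\}\,\log^+\frac1{\|u(\Gamma_{\theta,e}(\varphi))-v\|_n}\Big]\le\log^+\frac1s+q\log^+s+C .$$

**Lemma 8 (At Most $n$ Moderate Steps).** *Suppose Assumption 2 holds, and fix $N$ and $0<\varepsilon<M$. Let $B$ be the event that*

- *the path of directions up to time $N$ lies in $K$;*
- *$u(\theta_t)>0$ and $s_t\le M$ for all $t\le N$;*
- *$s_t\ge\varepsilon$ for more than $n$ times $t<N$.*

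*Then $\mathbb P(B)\to0$ as $\alpha_0\to\infty$, uniformly in $w_0$.*

Lemma 8 is the central step. A moderate step lifts at least one margin strictly above $\nu$. Since its length is random, it brings no new margin exactly to $\nu$. After at most $n$ such steps, the direction freezes or the next step is huge.

Moderate steps therefore cannot balance weight decay. Without huge steps, $k_t$ grows exponentially while the loss decays more slowly, and Lemma 7 shows that this is unsustainable.

## 6 Conclusion

The feedback from the weight norm cannot stabilize a normalized classifier whose scale grows freely under weight decay. Several questions remain open. We do not bound the waiting time for a spike, and we do not prove that accuracy is regained after each failure. Recurrence at an exactly constant learning rate is proved only in dimension two. For deep networks, Theorem 1 leaves open what happens when the run approaches a singular or degenerate point, and it does not cover ReLU activations.

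## Appendix A Proofs of Lemmas 6–8

**Proof of Lemma 6.** For $x\ge0$ we have $e^{-x}/2\le\psi(x)\le\ell(x)\le\min(e^{-x},2\psi(x))$. This gives part 1.

Let $\boldsymbol\psi=(\psi(\alpha u_i))_i$, $Q=\langle\boldsymbol\psi,\mathbf1\rangle_n$ and $b=\langle\boldsymbol\psi,u\rangle_n$. The scale changes by $\eta_\alpha b$, and always $|b|\le1$. For $u>0$, each $u_i\psi(\alpha u_i)$ is at most $1/\alpha$, and the largest $u_i$ lies in $[1,\sqrt n]$. This gives part 3.

The derivative $Du(\theta)$ maps onto $V\cap u^\perp$. The projection of $\boldsymbol\psi$ onto this space is $p=P_V\boldsymbol\psi-bu$. By compactness of $K$, $\|g\|\asymp\alpha\|p\|_n$. Whatever the signs of the $u_i$,
$$\|p\|_n\|u-z\|_n\ge\langle p,z\rangle_n\ge\gamma Q-|b|. \tag{5}$$

Now use $u>0$. Then $Q\le\mathcal R\le2Q$ and $\|p\|_n\le\sqrt nQ$, so $\kappa\asymp\|p\|_n/Q\le\sqrt n$. The weights $\pi_i=\psi(\alpha u_i)/(nQ)$ sum to one and satisfy
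$$\pi_i\le2e^{-\alpha(u_i-m)}. \tag{6}$$
Hence $0\le b/Q\le m+n/\alpha$, and (5) gives the last inequality of part 2.

Finally, convexity gives $\langle\boldsymbol\psi,u^*_\alpha-u\rangle_n\ge0$, so
$$\langle p,u^*_\alpha-u\rangle_n\ge b\,(1-\langle u,u^*_\alpha\rangle_n)\ge\tfrac b2\|u-u^*_\alpha\|_n^2 .$$
If $b\ge\gamma Q/2$, this gives $\|p\|_n\ge\gamma Q\|u-u_\alpha^*\|_n/4$. Otherwise (5) gives $\|p\|_n\ge\gamma Q/4$, which suffices because $\|u-u^*_\alpha\|_n\le2$. ∎

**Proof of Lemma 7.** Write $\Gamma=\Gamma_{\theta,e}$, and let $J$ be the closed interval of $\varphi\in[0,\pi/2]$ with $\Gamma([0,\varphi])\subseteq K$. The curve $u\circ\Gamma$ is analytic near $J$. Its derivative at zero has norm at least $c$, uniformly on $\mathcal N$. So at each point of $J$, some coordinate has a nonzero derivative of positive order.

The set of triples $(\theta,e,\varphi)$ with $\varphi\in J$ is compact. Hence there is $q$ such that, at every triple, some coordinate has a derivative of order between $1$ and $q$ with modulus at least $c$. Derivatives up to order $q+1$ are uniformly bounded. We can therefore split $J$ into boundedly many intervals, on each of which one fixed derivative has modulus at least $c/2$.

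We use the sublevel estimate: if $|h^{(j)}|\ge c$ on an interval, then $\{|h|\le\varepsilon\}$ has measure at most $C_j(\varepsilon/c)^{1/j}$ there (Carbery et al. 1999). For $\varepsilon\le1$, the set $\{\varphi\in J:\|u(\Gamma(\varphi))-v\|_n\le\varepsilon\}$ thus has measure at most $C\varepsilon^{1/q}$. Its part in a fixed small interval $[0,c']$ has measure at most $C\varepsilon$.

The density of $\arctan(\xi_0s)$ is at most $C(s+1/s)$. So this set has probability at most $C\varepsilon/s$ when $s$ is below a small constant, and at most $Cs\varepsilon^{1/q}$ otherwise. Put $\varepsilon=e^{-x}$, cap these bounds at one, and integrate over $x\ge0$. ∎

In particular, a nonzero step within $K$ almost surely misses any prescribed value of $u$.

**Proof of Lemma 8.** Suppose that along a sequence of initial states $\alpha_0\to\infty$ while $\mathbb P(B)$ stays bounded below. Pass to a subsequence with $(\log k_0)/\alpha_0\to\nu_0$, and put $\nu=\min(\nu_0,\gamma)$.

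*A limiting run.* Let $Z_t=(\theta_t,e_t,s_t)$ if this triple is defined and lies in $\mathcal N\times[0,M]$. Otherwise let $Z_t$ be an extra isolated point. The vector $(Z_0,\dots,Z_N,\eta_0,\dots,\eta_{N-1},\mathbb 1_B)$ takes values in a compact metric space. By Skorokhod's representation theorem, we may assume that it converges almost surely along a further subsequence.

We keep the same symbols for the limit. In the limit, $\eta_t$ has its original law and is independent of $Z_t$. With positive probability the limiting indicator is one, and we work on this event.

There $B$ holds for all late members of the sequence. For these, $|\alpha_t-\alpha_0|$ and $|\log k_t-\log k_0|$ are uniformly bounded. So (4) shows that the limit satisfies
$$m(\theta_t)\ge\nu\ \text{ for all }t\le N,\qquad m(\theta_t)=\nu\ \text{ if }s_t>0 .$$
The first two identities of (3) also pass to the limit, and the arcs lie in $K$. Call $t<N$ a *move* if $s_t>0$. There are more than $n$ moves.

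*Case $\nu=\gamma$.* Then $u(\theta_t)=z$ for all $t\le N$. A move almost surely misses $z$, a contradiction.

*Case $\nu<\gamma$.* Let $I_t=\{i:u_i(\theta_t)=\nu\}$. This set changes only at moves.

Consider a move at time $t$. A nonconstant coordinate of $u\circ\Gamma_{\theta_t,e_t}$ equals $\nu$ at only finitely many points of the interval $J$ above. Given $Z_t$, the angle $\varphi_t$ has a density. So almost surely, each $i\in I_{t+1}$ has $u_i\circ\Gamma_{\theta_t,e_t}\equiv\nu$ on $J$. In particular $i\in I_t$ and $\langle\nabla u_i(\theta_t),e_t\rangle=0$.

Before the limit, $e_t$ is the direction of $\sum_i\pi_i\nabla u_i(\theta_t)$. The norm of this vector is at least $\kappa_t$, which is bounded below because $\nu<\gamma$. By (6), any limit of the weights $\pi$ is supported on $I_t$. Hence some $i\in I_t$ has $\langle\nabla u_i(\theta_t),e_t\rangle>0$.

Thus $I_{t+1}\subsetneq I_t$ at every move. This allows at most $n$ moves, a contradiction. ∎

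## Appendix B Detailed Proof for Generic Learning Rates

Let $\beta_\pm=-2\log(1-\eta_\pm\lambda)>0$, and let $\mathcal F_t$ be generated by $\eta_0,\dots,\eta_{t-1}$.

### Proof of Theorem 1

**Step 1: reduction.** Consider a regular run that eventually fits. While it fits, the update moves $\alpha_t$ away from zero, so its sign is eventually constant. Replacing $(F,\alpha)$ by $(-F,-\alpha)$ if necessary, we treat the positive case. Define
$$r_t=\log\frac{2}{\|u(\theta_t)-u^*_{\alpha_t}\|_n}\in[0,\infty].$$

Almost surely $r_t<\infty$ infinitely often. Otherwise $g_t=0$ for all large $t$, so $\theta_t$ is eventually constant, and Lemma 6 forces $u(\theta_t)=z$. Since $g_0\ne0$, a last nonzero step would land exactly on $z$. This has probability zero.

Take a countable union over compact sets and starting times, and use the Markov property. It then suffices to start from a fitting state with $\alpha_0>0$ and $r_0<\infty$. Let $G_t$ be the event that the run fits and its path lies in $K$ up to time $t$. We prove the second alternative almost surely on $G=\bigcap_tG_t$.

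**Step 2: the set $\{t:s_t\ge\varepsilon\}$ has density zero.** On $G$ we have $\|g_t\|\le C\alpha_T$ for $t\le T$. The quantity $\log^+(C\alpha_Tk_t)$ increases by at most $\beta_+$ per step. For large $M$, (3) shows that it falls by at least $\log M$ whenever $s_t>M$. It starts at $O(\log T)$. Hence $\{s_t>M\}$ has upper density at most $\beta_+/\log M$.

Let $B_j$ be the event of Lemma 8 for the block $[jN,(j+1)N]$. On $G$ we have $\mathbb P(B_j\mid\mathcal F_{jN})\to0$. By the strong law for bounded martingale differences, the blocks where $B_j$ occurs have density zero.

Every other block either contains a time with $s_t>M$, or has at most $n$ steps with $s_t\ge\varepsilon$. So $\{s_t\ge\varepsilon\}$ has upper density at most $n/N+2N\beta_+/\log M$. Let $M\to\infty$ and then $N\to\infty$.

**Step 3: $\limsup s_t=\infty$.** Put $h_t=\log(C_0k_t\alpha_t\mathcal R_t)$ and $\sigma_t=\log^+s_t$. On $G_t$, Lemma 6 and (3) give
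$$ce^{h_t-r_t}\le s_t\le e^{h_t},\qquad h_t\ge\beta_-t-\sum_{\tau<t}\log(1+\xi_\tau^2s_\tau^2)-O(\sqrt t), \tag{7}$$
where the implied constant is deterministic. In particular $\log^+(1/s_t)\le\sigma_t+r_t-h_t+C$.

Since $\alpha_{t+1}$ is $\mathcal F_t$-measurable, we may apply Lemma 7 with $v=u^*_{\alpha_{t+1}}$. On $G_t$ this gives
$$\mathbb E[r_{t+1}\mathbb 1_{G_{t+1}}\mid\mathcal F_t]\le r_t-h_t+(q+1)\sigma_t+C. \tag{8}$$
By induction, $r_t<\infty$ almost surely on $G_t$.

Suppose that $G$ holds and $\sup s_t\le M$ for an integer $M$. Step 2 and (7) give $h_t\to\infty$. So from some time $T$ on, the right side of (8) is at most $r_t-1$.

For fixed $T$, let $G'_t\subseteq G_t$ be the event that this bound holds at all times in $[T,t]$. Summing (8) gives $\sum_{t\ge T}\mathbb P(G'_t\mid\mathcal F_T)\le r_T<\infty$ on $G_T$. Hence $\bigcap_tG'_t$ is null for every $T$, and $s_t$ is unbounded almost surely on $G$.

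**Step 4: loss ratios in the linear model.** Suppose $\mathcal R_{t+1}\le M\mathcal R_t$ for all $t$. By (3), $k_{t+1}\|g_t\|\le C$. Therefore
$$s_{t+1}\kappa_t\le C_0k_{t+1}\|g_t\|\,\frac{\alpha_{t+1}\mathcal R_{t+1}}{\alpha_t\mathcal R_t}\le CM .$$
Take a subsequence with $s_{t+1}\to\infty$. Along it $\kappa_t\to0$, so $m(\theta_t)\to\gamma$ by Lemma 6.

The next two losses are at most a constant times $\mathcal R_t$, so $m(\theta_{t+1})$ and $m(\theta_{t+2})$ also tend to $\gamma$. The linear model has only one direction with margin $\gamma$. Hence $\varphi_{t+1}\to0$, contradicting $s_{t+1}\to\infty$.

**Step 5: loss ratios when $\mathbf1\in V$.** Here $u^*_\alpha=\mathbf1$ does not move. We claim that (8) holds with $H_t=\max(h_t,0)$ in place of $h_t$. Suppose $h_t<0$, so that $s_t<1$, and let $c'$ be a small constant.

- If $s_t\ge c'e^{-r_t}$, Lemma 7 bounds the expectation by $r_t+C$.
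- Otherwise, the step changes $u$ by at most half its distance to $\mathbf1$, so $r_{t+1}\le r_t+\log2$.

This proves the claim.

Now add to $G_t$ the condition $\mathcal R_{\tau+1}\le M\mathcal R_\tau$ for all $\tau<t$. We must show that $G$ is null. On $G_{t+1}$, (3) gives $h_{t+1}\le h_t+D-2\sigma_t$ for a constant $D>0$. Since $\sigma_t\le H_t$, we get $H_{t+1}\le H_t-\sigma_t+D$, and therefore
$$H_{t+1}^2\le H_t^2-\sigma_t^2+2DH_t+D^2 .$$
Let $W_t=H_t^2+(2D+1)r_t\ge0$. Combining the two bounds gives
$$\mathbb E[W_{t+1}\mathbb 1_{G_{t+1}}\mid\mathcal F_t]\le\big(W_t-H_t-\tfrac12\sigma_t^2+C\big)\mathbb 1_{G_t}.$$
Summing over $t$, we obtain
$$\frac1T\sum_{t<T}\mathbb E\big[(H_t+\sigma_t^2)\mathbb 1_G\big]\le C. \tag{9}$$

For every $\varepsilon>0$,
$$\log(1+\xi_t^2s_t^2)\le C\varepsilon^2+C(1+\sigma_t)\mathbb 1\{s_t\ge\varepsilon\}.$$
Step 2, bounded convergence, (9) and the Cauchy–Schwarz inequality now give $\mathbb E[\mathbb 1_G\sum_{t<T}\log(1+\xi_t^2s_t^2)]=o(T)$. By (7),
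$$\mathbb E[H_T\mathbb 1_G]\ge\beta_-T\,\mathbb P(G)-o(T).$$
This contradicts (9) unless $\mathbb P(G)=0$. A union over integers $M$ completes the proof. ∎

### Proof of Theorem 3

The bound on $\mathcal R_0$ is Lemma 6. By narrowness and compactness, there are $\mu\in(0,\gamma/2]$ and $\varphi_*<\pi/2$ such that no two unit vectors with margins at least $-\mu$ form an angle in $[\varphi_*,\pi/2]$. Choose $M$ so that $s_t>M$ implies $\varphi_t\ge\varphi_*$.

Let $\tau$ be the first time with $m(\theta_\tau)\le0$ or $s_\tau>M$. It is almost surely finite by Corollary 2, and $\alpha_t$ increases on $[0,\tau]$.

If $s_\tau>M$ or $m(\theta_\tau)<-\mu$, then one of $\theta_\tau,\theta_{\tau+1}$ has margin below $-\mu$. The corresponding loss is at least $\mu(\alpha_0-\eta_\alpha)/n\ge\mu\alpha_0/(2n)$, as required.

In the remaining case, $s_\tau\le M$ and $-\mu\le m(\theta_\tau)\le0$. Then $Q\ge1/(2n)$ and $-\mu Q\le b\le1/\alpha_\tau$ in (5). For large $\alpha_0$ this gives $\|g_\tau\|\ge c\alpha_\tau$, so $k_\tau\alpha_\tau\le C_1$ for a constant $C_1$. We show that this event is unlikely.

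Choose $\varepsilon'<M$ so that a step with $s_t<\varepsilon'$ raises $\log k_t$ by at least $\beta_-/2$. Choose $\Delta>0$ so that a step with $s_t\le M$ lowers it by at most $\Delta$. Fix $N$ with $(N-n)\beta_-/2-n\Delta\ge1$.

For $L>C_1$, let $t_1$ be the first time with $k_t\alpha_t\ge L$. Before $t_1$, and while the margin is at least $m_0/2$, we have $s_t\le C_0k_t\alpha_te^{-\alpha_0m_0/2}<\varepsilon'$. So $k_t\alpha_t$ grows geometrically, and the total rotation is at most $CLe^{-\alpha_0m_0/2}$. For large $\alpha_0$ the margin therefore stays above $m_0/2$, and $t_1\le\tau$.

Define $X_j=\mathbb 1\{\tau>t_1+jN\}\,k_{t_1}/k_{t_1+jN}$. By Lemma 8, the conditional expectation of $X_{j+1}$ is at most $(e^{-1}+o(1)e^{N\Delta})X_j$ as $\alpha_0\to\infty$. So for large $\alpha_0$, $X_j$ is a nonnegative supermartingale with $X_0\le1$.

If $k_\tau\alpha_\tau\le C_1$, then $\tau>t_1$, and the last block starting before $\tau$ has $X_j\ge e^{-N\Delta}L/C_1$. By the maximal inequality, this has probability at most $C_1e^{N\Delta}/L$. Choose $L$ large and then $A$ large. ∎

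## Appendix C Detailed Proof for Constant Learning Rates

We write $m_t=m(\theta_t)$. By (3),
$$\tan\varphi_t\le\sqrt\delta\quad\Longrightarrow\quad k_{t+1}\ge e^{\delta}k_t. \tag{10}$$

### Proof of Theorem 4

Call a run *tame* if, for some $M$ and all large $t$, it fits, $\alpha_t>0$ and $s_t\le M$. We show that tame runs start from a null set. This suffices, because the sign reduction, Step 4 and the proof of Corollary 2 use no randomness. Let $\vartheta$ be the polar angle of $w$, and put $S_t=k_t\,\partial_\vartheta^2\mathcal R_t$.

**Step 1: $S_t\to\infty$ on every tame run.** Parametrize the unit circle of $V$ by its angle $\chi$, which is a smooth reparametrization of $\vartheta$. Then $\partial_\chi^2u=-u$. At a fitting state $\ell''\ge\psi/2$, so the Cauchy–Schwarz inequality gives, in the notation of Appendix A,
$$\partial_\chi^2\mathcal R\ge\frac{\alpha^2\|p\|_n^2}{2Q}+\alpha b .$$
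By (5), $b\ge\gamma Q-2\|p\|_n$. Changing variables, we obtain
$$S_t\ge c\,k_t\alpha_t\mathcal R_t(1+\alpha_t\kappa_t^2)-Cs_t .$$

Suppose that $S_t$ is bounded above along times $t_0\to\infty$. At these times $k\alpha\mathcal R=O(1)$ and $s=O(\alpha^{-1/2})$.

Let $t_1>t_0$ be the next time with $\tan\varphi_{t_1}>\sqrt\delta$. It exists, since otherwise (10) gives $k_t\alpha_t\mathcal R_t\to\infty$. Let $t_2\in(t_0,t_1]$ be the first time after $t_0$ with $s_t>\alpha_t^{-1/4}$.

We claim that $m_{t_2}\to\gamma$. The arc from $\theta_{t_2-1}$ to $\theta_{t_2}$ lies in the open separating cone, and its length tends to zero. If the claim fails, then along a subsequence $\kappa\ge c$ on the whole arc. On a circle, this means that the loss falls along the arc by a factor $e^{-c\alpha\varphi}$. The scale update lowers it further. Thus
$$s_{t_2}\le Cs_{t_2-1}e^{-c\alpha s_{t_2-1}}\le C/\alpha,$$
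contradicting the choice of $t_2$.

By (4), $\liminf(\log k_{t_2})/\alpha_{t_2}\ge\gamma$. Between $t_2$ and $t_1$, each step raises $\log k$ by at least $\delta$ and $\alpha$ by at most $\eta_\alpha/\alpha\le\delta$. The following step changes both by $O(1)$. Since $\gamma\le1$, the same lower limit holds at $t_1$ and $t_1+1$.

By (4) again, $m_{t_1}$ and $m_{t_1+1}$ tend to $\gamma$. Hence $\varphi_{t_1}\to0$, a contradiction.

**Step 2: volume growth.** Let $\Psi$ be the update map on $(w,\alpha)$. Computing its derivative in the tangential, radial and $\alpha$ directions gives
$$\det D\Psi=(1-\eta_\alpha\partial^2_\alpha\mathcal R)\big[(1-\delta)(1-\delta-\eta S)-\eta^2s^2\big]-(1-\delta)\eta\eta_\alpha k\,(\partial_\alpha\partial_\vartheta\mathcal R)^2 .$$
At fitting states $0\le\partial_\alpha^2\mathcal R\le\alpha^{-2}$. So $\det D\Psi\to-\infty$ along every tame run.

The map $\Psi$ is definable in the real exponential field, which is o-minimal (Wilkie 1996). Its fibers therefore have at most $N_0$ connected components, for some fixed $N_0$ (van den Dries 1998). In particular, $\Psi$ is at most $N_0$-to-one where $\det D\Psi\ne0$.

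Put $L=1+\xi^2M^2$. Let $E$ consist of the states in a given bounded box whose entire forward orbits satisfy $s\le M$ and $|\det D\Psi|\ge2N_0L$. The area formula gives $\operatorname{vol}\Psi^t(E)\ge(2L)^t\operatorname{vol}E$. On $\Psi^t(E)$, however, $\|w\|^2=O(L^t)$ and $|\alpha|=O(t)$, so its volume is $O(tL^t)$. Hence $E$ is null.

Finally, $\det D\Psi$ is analytic on a connected domain. It is nonzero at fitting states with large $\alpha$ and sufficiently large $\|w\|$. So it vanishes only on a null set, and preimages of null sets under $\Psi$ are null. Every tame run enters one of countably many sets $E$, which completes the proof. ∎

### Proof of Theorem 5

**Step 1: descent from calm states.** We use a relative smoothness argument of the kind in Lyu and Li (2020). A calm state has $\alpha m\ge4$. Since $|\ell'|,\ell''\le\ell$, the first two derivatives of $\mathcal R$ along great circles are bounded by $C\alpha\mathcal R$ and $C\alpha^2\mathcal R$. Also $\tan\varphi_t=\Lambda_t\kappa_t/\alpha_t$.

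For small $c_1$, the loss along the step is therefore at most $2\mathcal R_t$, and Taylor's formula gives
$$\mathcal R(\theta_{t+1},\alpha_t)\le(1-\Lambda_t\kappa_t^2/2)\,\mathcal R_t .$$
Both $\ell(x)$ and $x^2\ell(x)$ decrease for $x\ge4$, and the scale increases. Hence
$$\mathcal R_{t+1}\le\mathcal R_t,\qquad \alpha_{t+1}^2\mathcal R_{t+1}\le(1-\Lambda_t\kappa_t^2/2)\,\alpha_t^2\mathcal R_t. \tag{11}$$

If $\lambda=0$, then $k_t$ does not increase, so the run stays calm. As $\alpha_t\to\infty$, the loss tends to zero. Smaller steps also give a factor at most one in (11). This proves part 1.

**Step 2: leaving the calm set.** Now let $0<\delta\le\delta_0\le1/2$, and let $\alpha_0$ be large. Here $V=\mathbb R^n$. Let $\hat w$ be the unit vector with $u(\hat w)=\mathbf1$, and put $\rho=\angle(\theta,\hat w)$.

The entries of $u-\mathbf1$ are at least $m-1$ and have a nonpositive sum. So $\rho\asymp\|u-\mathbf1\|_n\le n(1-m)$, and $1-m\ge c_2\rho$ for some $c_2>0$. Put $P=\xi k\alpha^2e^{-\alpha}$. By Lemma 6, every fitting state with $1-m\ge2n/\alpha$ satisfies
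$$\kappa\ge c_3,\qquad \tan\varphi\ge c\,Pe^{\alpha(1-m)}/\alpha. \tag{12}$$

While the run is calm, $\tan\varphi_t\le C/\alpha_t\le\sqrt\delta$, so $k_t$ grows exponentially. The run must therefore leave the calm set. Let $t_0$ be the time just before it first does so.

By (11), $c_1<\Lambda_{t_0+1}\le(1-\delta)^{-2}(1-\Lambda_{t_0}\kappa_{t_0}^2/2)\Lambda_{t_0}$. Hence $\Lambda_{t_0}\ge c_1/4$ and $\kappa_{t_0}^2\le16\delta/c_1$. For small $\delta_0$, (12) forces $1-m_{t_0}<2n/\alpha_{t_0}$. It follows that $P_{t_0}\ge c_1e^{-2n}/4$.

**Step 3: the delay.** Let $t_1>t_0$ be the next time with $\tan\varphi_t>\sqrt\delta$. We show by induction that the model fits and $P_t\ge P_{t_0}$ on $[t_0,t_1]$.

If this holds at a time $t<t_1$, then (12) gives $e^{\alpha_t(1-m_t)}\le C\alpha_t$. Thus
$$\mathcal R_t\le C\alpha_te^{-\alpha_t} \tag{13}$$
and $\rho_t\le\sqrt\delta$. So $\rho_{t+1}\le2\sqrt\delta$, and the model still fits when $\delta_0$ is small. By (10), $P_{t+1}\ge e^{\delta-\eta_\alpha/\alpha_t}P_t\ge e^{\delta/2}P_t$. This completes the induction.

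For fixed $\alpha_0$, the quantity $\|u(w_t)-\mathbf1\|_n^2$ is analytic in $w_0\ne0$. It is not identically zero, because $\theta_t\to\theta_0$ as $\|w_0\|\to\infty$. So for almost every $w_0$, all $\rho_t$ are positive.

For these $w_0$, the time $t_1$ is finite. Otherwise Lemma 6 would give $\varphi_t\ge cP_t\rho_t/\alpha_t\ge3\rho_t$ for all large $t$, and $\rho_t$ would double forever.

**Step 4: the spike.** Write $\alpha=\alpha_{t_1-1}$ and $\omega=c_2\sqrt\delta/16$. The next three scales lie within $3\eta_\alpha$ of $\alpha$.

Suppose $\tan\varphi_{t_1}<e^{\omega\alpha}$. Then (12) gives $1-m_{t_1}<4\omega$, so $\rho_{t_1}<\sqrt\delta/4$. Since $\varphi_{t_1}\ge\sqrt\delta/2$, we get $\rho_{t_1+1}\ge\sqrt\delta/4$ and $1-m_{t_1+1}\ge4\omega$. By (3), $P_{t_1+1}\ge ce^{-2\omega\alpha}$. Hence either $m_{t_1+1}\le0$, or (12) gives $\tan\varphi_{t_1+1}\ge e^{\omega\alpha}$.

In every case, either $m_{t_1+1}\le0$ or one of $\varphi_{t_1},\varphi_{t_1+1}$ exceeds $2\pi/5$. A step of that size has an endpoint with $\rho\ge\pi/5$. So one of the times $t_1,t_1+1,t_1+2$ has margin at most $1-2c$, where $2c=\min(1,c_2\pi/5)$. The loss at that time is at least
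$$\frac1{2n}e^{-(1-2c)(\alpha+3\eta_\alpha)}\ge e^{-(1-c)\alpha}.$$
Together with (13) at $t=t_1-1$, this proves part 2. ∎
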